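\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\cost}{cost}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{The Cost of Derivative-Free Multilevel Optimization\\ for Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of minimizing a Tikhonov functional on a Hilbert space when no adjoint is available. A solver call of cost $l$ evaluates the forward map up to an error $l^{-\alpha}$, and only solver calls are charged. We consider bounded forward maps with bounded Lipschitz derivative, and functionals that grow quadratically around their minimizer but need not be convex. For every $\alpha>0$ and every compact prior covariance $C_0$, with eigenvalues $\sigma_i$, we find the worst-case cost of reaching tolerance $\eps$, up to constant factors in the cost and the tolerance. Under arbitrary bounded solver errors, a deterministic algorithm can attain the cost $O(\eps^{-1/\alpha})$ of one accurate solve if and only if $\Tr C_0^{1/(1+\alpha)}<\infty$. A randomized algorithm can attain it if and only if $\sum_i(\sigma_i/\sqrt i)^{1/(1+\alpha)}<\infty$. The growth condition holds with high probability if the centre of the penalty is drawn from the prior.
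\end{abstract}

{\bf keywords} multilevel methods, derivative-free optimization, inverse problems, lower bounds

\section{Introduction}

The work spent on an inverse problem is usually dominated by forward solves. Suppose that a solve of cost $l$ has error $l^{-\alpha}$. Evaluating the objective once to accuracy $\eps$ then costs about $\eps^{-1/\alpha}$, and one would like to minimize it for the same price. Weissmann, Wilson and Zech \cite{WWZ} showed that a linearly convergent iteration achieves this if its levels increase geometrically. This saves a factor $\log(\eps^{-1})$ over a fixed level.

One of their main applications is ensemble Kalman inversion \cite{ILS,CST}, whose appeal is that it needs no derivatives of the forward map. However, their guarantee \cite[Sec.~4.3]{WWZ} concerns linear maps in a fixed dimension, and the covariance inflation on which it rests applies the transpose of the forward map. It does not tell us whether a nonlinear problem in infinite dimensions can be solved at the cost of one solve from forward evaluations alone. We answer this question by a summability condition on the prior.

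Further results on priced accuracy include optimal schedules for given first-order methods \cite{VG}, and the theorem of Paing and Jacot \cite{PJ} that convex minimization costs as much as one accurate gradient when accuracy is sufficiently expensive. Both assume access to gradients. The closest derivative-free works concern $\R^d$. They study the cost of methods with tunable fidelity \cite{Suv}, the admissible size of evaluation errors \cite{RL,Log}, and the accuracy of finite differences \cite{BCCS}, with bounds that deteriorate as $d$ grows. The factor $\sqrt d$ behind our randomized criterion already occurs in \cite{RL}. Ensemble Kalman inversion for linear problems with growing ensembles is analysed in \cite{PS}, and linear problems with priced noisy information are treated in \cite{Pla}. We know of no earlier matching bounds for the problem considered here.

\paragraph{Contributions} Under the smoothness and growth assumptions of \S\ref{sec:IP}, we prove the following.
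\begin{itemize}
\item We give one formula for the optimal worst-case cost, valid for every $\alpha>0$ and every compact prior covariance. It covers smooth solver errors, arbitrary errors with randomized algorithms, and arbitrary errors with deterministic algorithms. The lower bounds apply to all adaptive algorithms, and no logarithms are lost.
\item We deduce necessary and sufficient conditions for inversion at the cost of one solve. For polynomially decaying eigenvalues satisfying these conditions, the gain over every single-level method is a power of $\eps^{-1}$. Randomization can also gain a power of $\eps^{-1}$.
\item Our algorithm finds the global minimum without convexity or a good initial guess. Its constant is exponential in the number of prior modes on which convexity may fail. If the penalty has a random centre, the growth assumption holds with high probability for every forward map in the class.
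\end{itemize}

\paragraph{Outline} The problem and the cost model are set up in \S\ref{sec:IP}, and the main results are stated in \S\ref{sec:main}. The algorithm is described in \S\ref{sec:alg}, and random centres are treated in \S\ref{sec:generic}. The proofs are collected in the appendices.

\paragraph{Notation} We write $f\lesssim g$ for $f\le Cg$, and $f\simeq g$ if also $g\lesssim f$. In upper bounds, constants depend only on the quantities $\alpha,\lambda,B,\mu,m$ defined below. In lower bounds they depend only on $\alpha$ and $\lambda$. All maps are Borel measurable.

\section{Inverse Problems}\label{sec:IP}

\subsection{Regularized optimization}

Let $\cX$ be a real Hilbert space with orthonormal basis $(e_i)_{i\ge1}$. Let $C_0e_i=\sigma_ie_i$, where $1=\sigma_1\ge\sigma_2\ge\dots>0$ and $\sigma_i\to0$. Put $\|x\|_{C_0}=\|C_0^{-1/2}x\|\in[0,\infty]$. Given a forward map $F:\cX\to\R^{n_y}$, data $y$, a centre $x_0\in\cX$ and $\lambda>0$, we minimize
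\[
\Phi(x)=\ell(x)+\frac\lambda2\|x-x_0\|_{C_0}^2,\qquad \ell(x)=\frac12|F(x)-y|^2 .
\]
The noise covariance has been absorbed into $F$ and $y$. Fix $B\ge1$ and $\mu\in(0,\frac12]$.

\begin{assumption}[Smoothness]\label{ass:F}
The map $F$ is differentiable, and each of $|y|$, $\sup|F|$, $\sup\|DF\|$ and $\Lip(DF)$ is at most $B$.
\end{assumption}

\begin{assumption}[Quadratic growth]\label{ass:growth}
There is a minimizer $x_*$ with $\Phi(x)-\Phi(x_*)\ge\frac{\mu\lambda}2\|x-x_*\|_{C_0}^2$ for all $x$.
\end{assumption}

Assumption \ref{ass:growth} allows any number of local minima. Assumption \ref{ass:F} bounds $\sup\ell$, $\sup\|\nabla\ell\|$ and $\Lip(\nabla\ell)$ by $L:=3B^2$. We let $m\ge0$ be the least integer with
\begin{equation}\label{eq:m}
L\sigma_{m+1}\le\lambda/4 .
\end{equation}

\subsection{Solvers and cost}

A \emph{call} at $x\in\cX$ and level $l\ge1$ costs $l$ and returns $\tilde F$ with $|\tilde F-F(x)|\le l^{-\alpha}$. For a \emph{rough} solver nothing else is assumed, and the answer may depend on the current and all earlier calls. A \emph{smooth} solver returns $F_l(x)$, where the $F_l$ are fixed maps that also satisfy Assumption \ref{ass:F}.

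An algorithm knows everything except $F$ and the solver. It chooses points and levels adaptively, and the sum of its levels never exceeds its budget. It \emph{reaches tolerance} $\eps$ if its output $\hat x$ satisfies $\Phi(\hat x)-\min\Phi\le\eps$, with probability at least $2/3$ if the algorithm is randomized.

\begin{definition}[Optimal cost]
Let $\cost_\theta(\eps)$ be the infimum of the budgets with which an algorithm reaches tolerance $\eps$ on all problems satisfying Assumptions \ref{ass:F} and \ref{ass:growth}, in the following settings:
\begin{center}
\begin{tabular}{lll}
& solvers & algorithms\\ \hline
$\theta=0$ & smooth & deterministic or randomized\\
$\theta=1/2$ & rough & randomized\\
$\theta=1$ & rough & deterministic
\end{tabular}
\end{center}
The results for $\theta=0$ hold for either class of algorithms.
\end{definition}

\begin{example}\label{ex:1}
The running example of \cite{WWZ} recovers $f\in L^2$ from observations of the solution to $-\Delta u+u=f$ on a convex polygon. Linear finite elements give $\alpha=1$. Fixed meshes with exact linear algebra give a smooth solver, while adaptive meshes, stopping rules and warm starts generally give a rough one. Here the bounds on $F$ and on the error hold only on bounded sets. This is enough for a fixed centre: multiplying $F$ and the solver by a smooth cutoff that equals one on a large ball leaves the set $\{\Phi\le\Phi(x_0)+1\}$ and the values of $\Phi$ on it unchanged.
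\end{example}

\section{The optimal cost without derivatives}\label{sec:main}

For $\eps\in(0,1]$ let $D(\eps)=\#\{i:\sigma_i\ge\eps\}$.

\subsection{Single-level}

\begin{theorem}[Single-level cost]\label{thm:SL}
There is $c>0$ with the following property, in each of the three settings and for all $\eps\in(0,1]$. An algorithm that uses one fixed level, and reaches tolerance $c\eps$ on all problems satisfying Assumptions \ref{ass:F} and \ref{ass:growth}, has budget at least $cD(\eps)\,\eps^{-1/\alpha}$.
\end{theorem}
\begin{proof} See Appendix \ref{app:smooth}. \end{proof}

\subsection{Multilevel}

Define
\begin{equation}\label{eq:W}
W_\theta(\eps)=\eps^{-\frac1\alpha}\Bigg(\sum_{i=1}^{D(\eps)}\big(i^{\theta-1}\sigma_i\big)^{\frac1{1+\alpha}}\Bigg)^{1+\frac1\alpha}.
\end{equation}

\begin{theorem}[Multilevel cost]\label{thm:ML}
Let $\alpha>0$ and $\theta\in\{0,\frac12,1\}$. There are $c=c(\alpha,\lambda)>0$ and $C=C(\alpha,\lambda,B,\mu,m)$ such that for all $\eps\in(0,1]$
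\[
\cost_\theta(C\eps)\le C\,W_\theta(\eps)\qquad\text{and}\qquad \cost_\theta(c\eps)\ge c\,W_\theta(\eps).
\]
The lower bound already holds for scalar data and strongly convex $\Phi$. Unless $\theta=\frac12$ and $\alpha\le\frac12$, it also holds if the answers of the solver may not depend on earlier calls.
\end{theorem}
\begin{proof} The upper bound is Proposition \ref{prop:upper} with $N=3$. The lower bound is proved in Appendix \ref{app:lower}. \end{proof}

The following is immediate from \eqref{eq:W}.

\begin{corollary}[Inversion at the cost of one solve]\label{cor}
We have $\cost_\theta(\eps)=O(\eps^{-1/\alpha})$ as $\eps\to0$ if and only if
\[
\sum_{i\ge1}\big(i^{\theta-1}\sigma_i\big)^{\frac1{1+\alpha}}<\infty .
\]
For $\theta=1$ this reads $\Tr C_0^{1/(1+\alpha)}<\infty$. If $\sigma_i=i^{-2\beta}$, then as $\eps\to0$, with constants that also depend on $\beta$,
\[
\cost_\theta(\eps)\simeq
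\begin{cases}
\eps^{-1/\alpha}, & 2\beta>\alpha+\theta,\\
\eps^{-1/\alpha}\log(\eps^{-1})^{1+1/\alpha}, & 2\beta=\alpha+\theta,\\
\eps^{-(\alpha+\theta)/(2\alpha\beta)}, & 2\beta<\alpha+\theta.
\end{cases}
\]
\end{corollary}

The lower bounds apply in particular to every ensemble method that accesses $F$ only through the solver, whatever its dynamics.

\begin{example}[Continuation of Example \ref{ex:1}]
The experiments in \cite{WWZ} use $\alpha=\beta=1$. For these exponents and rough solvers, the worst-case cost over our class is of order $\eps^{-1}$ with randomization and $\eps^{-1}\log(\eps^{-1})^2$ without. A single level costs at least $\eps^{-3/2}$. For $\alpha=1$ and $\beta=4/5$, the randomized cost is still $\eps^{-1}$, while the deterministic cost is $\eps^{-5/4}$.
\end{example}

\section{A derivative-free multilevel algorithm}\label{sec:alg}

In \cite{WWZ} the level depends on the iteration. Here it also depends on the direction: each iteration probes dyadic blocks of prior modes, and each block has its own level.

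\subsection{Multilevel gradient estimation}

We use central differences along an orthonormal frame, which is random if $\theta=\frac12$. Estimators based on random frames are known, see for instance \cite{FW}. Expectations can be omitted for $\theta\in\{0,1\}$, where all constructions in this section are deterministic.

\begin{lemma}\label{lem:block}
Let Assumption \ref{ass:F} hold, let $P$ be the orthogonal projection onto a subspace of dimension $d$, and let $x\in\cX$ and $\delta\in(0,1]$. From $2d$ calls at level $\delta^{-1/\alpha}$ one obtains $g$ in this subspace with $\E\|g-P\nabla\ell(x)\|^2\lesssim d^\theta\delta$.
\end{lemma}
\begin{proof} See Appendix \ref{app:block}. \end{proof}

We distribute the error over the blocks by the usual Lagrange allocation of multilevel methods \cite{Giles,WWZ}. Given $\eps\in(0,1]$, let $K$ be the largest integer with $\sigma_{2^K}\ge\eps$. For $0\le k\le K$ set
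\begin{equation}\label{eq:levels}
b_k=\big(2^{k(\alpha+\theta)}\sigma_{2^k}\big)^{\frac1{1+\alpha}},\qquad
w_k=\frac{b_k}{\sum_{j\le K}b_j},\qquad
a_k^2=\frac{\eps w_k}{\sigma_{2^k}},\qquad
\delta_k=2^{-k\theta}a_k^2 .
\end{equation}
With $\bar W=\eps^{-1/\alpha}(\sum_{k\le K}b_k)^{1+1/\alpha}$, substitution gives
\begin{equation}\label{eq:ident}
\sum_k\sigma_{2^k}a_k^2=\eps,\qquad \sum_ka_k^2\le1,\qquad 2^k\delta_k^{-1/\alpha}=w_k\bar W .
\end{equation}
The summands in \eqref{eq:W} are nonincreasing, and $b_k$ is $2^k$ times the summand with index $2^k$. Cauchy condensation therefore gives $\bar W\simeq W_\theta(\eps)$.

Apply Lemma \ref{lem:block} with accuracy $\delta_k$ to ${\rm span}\{e_i:2^k\le i<2^{k+1}\}$ for each $k\le K$, and let $g$ be the sum of the results. By \eqref{eq:ident} this costs $2\bar W\lesssim W_\theta(\eps)$, and
\begin{equation}\label{eq:grad}
\E\|C_0^{1/2}(g-\nabla\ell(x))\|^2\lesssim\sum_{k\le K}\sigma_{2^k}a_k^2+\sigma_{2^{K+1}}L^2\lesssim\eps .
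\end{equation}
We call $g$ the \emph{gradient estimate with tolerance} $\eps$.

\subsection{The iteration}

Let $S=(C_0/\lambda)^{1/2}$ and
\[
J(u)=\Phi(x_0+Su)=\ell(x_0+Su)+\tfrac12\|u\|^2 .
\]
Write $u=p+q$, with $p\in{\rm span}\{e_1,\dots,e_m\}\cong\R^m$ and $q=Qu$ in the orthogonal complement. By \eqref{eq:m}, $J$ is strongly convex in $q$. As in a Lyapunov--Schmidt reduction, we eliminate $q$ by a fixed point iteration and search only over $p$.

Let $n$ be the largest integer with $4^n\eps\le1$, and put $\eps_j=4^{n-j}\eps$. Fix $R\ge1$ and an integer $N\ge1$.

\medskip\noindent
{\bf Inner run at $(p,j)$.} Set $q_0=0$. For $i=0,\dots,j$ let $q_{i+1}=-QSg_i$, where $g_i$ is the gradient estimate at $x_0+S(p+q_i)$ with tolerance $\eps_i$. Return $u=p+q_{j+1}$, and measure $J(u)$ by one call at level $\eps_j^{-1/\alpha}$.

\medskip\noindent
{\bf Outer loop.} Set $p_0=0$. For $j=0,\dots,n$ take a $\sqrt{\eps_j}$-net, with at most $(3R)^m$ points, of the ball of radius $R\sqrt{\eps_j}$ around $p_j$. At each net point $p$ perform $n-j+N$ inner runs at $(p,j)$. Let $u_{j+1}$ be the result with the smallest measured value, and let $p_{j+1}$ be its component in $\R^m$. Finally output $\hat x=x_0+Su_{n+1}$.

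\begin{proposition}[Convergence]\label{prop:upper}
Let Assumptions \ref{ass:F} and \ref{ass:growth} hold. For a suitable $R=R(\lambda,B,\mu)$, the algorithm costs $\lesssim NW_\theta(\eps)$ and achieves $\Phi(\hat x)-\min\Phi\lesssim\eps$. The error bound holds surely for $\theta\in\{0,1\}$, and with probability at least $1-2^{1-N}$ for $\theta=\frac12$.
\end{proposition}
\begin{proof} See Appendix \ref{app:upper}. \end{proof}

\section{Random centres}\label{sec:generic}

Randomize-then-optimize methods for Bayesian inference perturb the data and draw the centre of the penalty from the prior \cite{BSHL}. For such centres Assumption \ref{ass:growth} need not be imposed.

\begin{theorem}[Generic growth]\label{thm:generic}
Let $F$ and $y$ satisfy Assumption \ref{ass:F}. Let the coordinates $\langle x_0,e_i\rangle\sim\cN(0,\sigma_i/\lambda)$, $i\le m$, be independent of each other and of the remaining coordinates. Then Assumption \ref{ass:growth} fails with probability at most
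\[
\mu\,(2+4L^2/\lambda^2)\,(\sqrt m+2\sqrt L)^2 .
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:generic}. \end{proof}

Given $\eta>0$, choose $\mu$ small and $N$ large in Proposition \ref{prop:upper}. For every $F$ and $y$ satisfying Assumption \ref{ass:F}, the algorithm then comes within $C_\eta\eps$ of the global minimum at cost $C_\eta W_\theta(\eps)$, with probability at least $1-\eta$ over the centre and the frames.

\section{Conclusion}

For forward maps with bounded Lipschitz derivative and objectives with quadratic growth, the worst-case cost of derivative-free inversion is governed by the series in \eqref{eq:W}. When it converges, inversion costs a bounded number of accurate solves. When it diverges, no derivative-free algorithm of the corresponding type achieves this.

We have not optimized the dependence on $\lambda$, and we make no claim that the ensemble Kalman dynamics itself attains the upper bound. For smoother classes of forward maps the optimal cost may be lower. For $\alpha\le\frac12$, our randomized lower bound uses errors that depend on earlier calls, and we do not know whether it holds for every $C_0$ without them.

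\appendix

\section{Proofs of Section \ref{sec:alg}}

\subsection{Proof of Lemma \ref{lem:block}}\label{app:block}

The measured misfit $\tilde\ell=\frac12|\tilde F-y|^2$ satisfies $|\tilde\ell-\ell|\le2B\delta+\delta^2/2\le L\delta$. For an orthonormal basis $\xi_1,\dots,\xi_d$ of the subspace and $h>0$, let
\[
g=\sum_{i=1}^d\frac{\tilde\ell(x+h\xi_i)-\tilde\ell(x-h\xi_i)}{2h}\,\xi_i,\qquad
r(\xi)=\frac{\ell(x+h\xi)-\ell(x-h\xi)}{2h}-\langle\nabla\ell(x),\xi\rangle .
\]
The function $r$ is odd, and $\|\nabla r\|\le Lh$ on the unit ball. In particular $|r(\xi_i)|\le Lh$. Whatever the solver errors are,
\[
\|g-P\nabla\ell(x)\|^2\le2\sum_{i=1}^dr(\xi_i)^2+2dL^2\delta^2/h^2 .
\]

For $\theta=1$, any basis and $h^2=\delta$ give the bound $4L^2d\delta$.

For $\theta=\frac12$, take a Haar distributed basis. Since $r$ is odd, the Poincar\'e inequality on the sphere gives $\E r(\xi_i)^2\le L^2h^2/(d-1)$ for $d\ge2$. Hence $\E r(\xi_i)^2\le2L^2h^2/d$ for all $d\ge1$. The choice $h^2=\sqrt d\,\delta$ gives the bound $6L^2\sqrt d\,\delta$.

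For $\theta=0$, $\tilde\ell$ is a fixed function with $L$-Lipschitz gradient. Taylor's formula for $\tilde\ell-\ell$ with a step of length $\sqrt\delta$ gives $\|\nabla\tilde\ell-\nabla\ell\|\le3L\sqrt\delta$. With $h^2=\delta/d$, the bound on $r$ applied to $\tilde\ell$ gives $\|g-P\nabla\tilde\ell(x)\|^2\le L^2\delta$. \qed

\subsection{Proof of Proposition \ref{prop:upper}}\label{app:upper}

\emph{Cost.} By \eqref{eq:W}, $W_\theta(\eps_i)\le4^{-(j-i)/\alpha}W_\theta(\eps_j)$ for $i\le j$, and $\eps_j^{-1/\alpha}\le W_\theta(\eps_j)$. So an inner run at $(p,j)$ costs $\lesssim W_\theta(\eps_j)$. The total cost is
\[
\lesssim(3R)^m\sum_{j=0}^n(n-j+N)4^{-(n-j)/\alpha}W_\theta(\eps)\lesssim NW_\theta(\eps).
\]

\emph{Inner run.} By \eqref{eq:m}, the map $\Psi_p(q)=-QS\nabla\ell(x_0+S(p+q))$ is $\frac14$-Lipschitz. The gradient of $J$ in $q$ is $q-\Psi_p(q)$. Let $q(p)$ be the fixed point of $\Psi_p$ and $V(p)=J(p+q(p))$. Then
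\begin{equation}\label{eq:tail}
\tfrac38\|q-q(p)\|^2\le J(p+q)-V(p)\le\tfrac58\|q-q(p)\|^2 .
\end{equation}
Condition on everything before the run. By \eqref{eq:grad}, the errors $E_i=(\E\|q_i-q(p)\|^2)^{1/2}$ obey $E_{i+1}\le\frac14E_i+C\sqrt{\eps_i}$, a recursion of the type studied in \cite{WWZ}. We have $E_0\le L/\sqrt\lambda$, $\eps_0>\frac14$ and $\sqrt{\eps_{i+1}}=\frac12\sqrt{\eps_i}$. Induction gives $E_i\lesssim\sqrt{\eps_i}$.

By \eqref{eq:tail} and Markov's inequality, there is $C_1=C_1(\lambda,B)$ such that the result satisfies $J(u)\le V(p)+C_1\eps_j$ with probability at least $\frac12$, and surely if $\theta\in\{0,1\}$. Call such a run successful. Every measured value is within $L\eps_j$ of $J(u)$.

\emph{Outer loop.} Let $u_*=p_*+q_*$ be the minimizer, $J_*=J(u_*)$ and $\Lambda=1+L/\lambda$. Then
\[
V(p)\le J(p+q_*)\le J_*+\tfrac\Lambda2|p-p_*|^2 .
\]
Put $C_2=\Lambda/2+C_1+2L$ and $R^2=8C_2/\mu$. We show inductively that $|p_j-p_*|\le R\sqrt{\eps_j}$. For $j=0$ this follows from $|p_*|^2\le2J(0)\le2L$.

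If it holds at stage $j$, some net point lies within $\sqrt{\eps_j}$ of $p_*$. Except with probability $2^{-(n-j+N)}$, one of the runs at this point is successful. Comparing measured values then gives $J(u_{j+1})\le J_*+C_2\eps_j$. Assumption \ref{ass:growth} reads $J(u)-J_*\ge\frac\mu2\|u-u_*\|^2$, so
\[
|p_{j+1}-p_*|^2\le2C_2\eps_j/\mu=R^2\eps_{j+1}.
\]
The failure probabilities sum to at most $2^{1-N}$, and the last stage gives $J(u_{n+1})\le J_*+C_2\eps$. \qed

\section{Proofs of the lower bounds}\label{app:lower}

Fix $\eps\in(0,1]$ and use the quantities in \eqref{eq:levels}. We show that an algorithm with budget $c\bar W$ cannot reach tolerance $c\eps$ if $c$ is small. We use four standard facts.
\begin{enumerate}
\item[(F1)] If $Z\sim\cN(0,I_d)$, then $\PP(\|Z-z\|\le t\sqrt d)\le(2t)^d$ for all $z$ and $t>0$. This follows by multiplying the volume of the ball by the maximal density.
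\item[(F2)] If $v$ has a log-concave density with respect to $\cN(0,I_d/d)$, then $\E|\langle v-\E v,z\rangle|^\nu\le C_\nu(\|z\|/\sqrt d)^\nu$ for all $\nu\ge1$ \cite[Theorem~5.1]{BL}.
\item[(F3)] If $\sup_z\PP(\|v-z\|\le\rho)\le\pi<1$, then every random vector $\hat v$ satisfies $\PP(\|\hat v-v\|\le\rho)\le(I(v;\hat v)+\log2)/\log(1/\pi)$, where $I$ denotes mutual information (Fano's inequality, see \cite{DW}).
\item[(F4)] Under a centred Gaussian measure, the probability of an intersection of symmetric slabs is at least the product of their probabilities \cite{Sid}.
\end{enumerate}

\subsection{Reduction to scalar perturbations}\label{app:red}

We will construct $\phi:\cX\to\R$ with $|\phi|$, $\|\nabla\phi\|$ and $\Lip(\nabla\phi)$ at most $C_*$, and answers $\tilde\phi$ with $|\tilde\phi-\phi|\le C_*l^{-\alpha}$. Here $C_*\ge10$ is an absolute constant. Put $c_0=\min(1,\lambda)/(32C_*)$ and $G(t)=(\frac14+2t)^{1/2}$, and take
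\[
x_0=0,\qquad y=0,\qquad F=G(c_0\phi),\qquad \tilde F=G(c_0\tilde\phi).
\]
If $n_y>1$, the other components are zero. On $|t|\le\frac1{16}$ we have $G\le1$, $|G'|\le3$ and $|G''|\le23$. So Assumption \ref{ass:F} holds and $|\tilde F-F|\le l^{-\alpha}$. If $\tilde\phi=\phi_l$ is a fixed function with the same bounds as $\phi$, the solver is smooth. Moreover
\[
J(u)=\tfrac18+c_0\phi(Su)+\tfrac12\|u\|^2
\]
is $\frac12$-strongly convex with $\frac32$-Lipschitz gradient. Thus Assumption \ref{ass:growth} holds, and an output $S\hat u$ with error at most $c\eps$ satisfies
\begin{equation}\label{eq:close}
\|\hat u-u_*\|^2\le4c\eps .
\end{equation}
We may assume that the algorithm receives $\tilde\phi$ itself and respects its budget for arbitrary answers. Below, $\chi:[0,\infty)\to[0,1]$ is a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

\subsection{Blocks that receive few calls}

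Let $\cX_k={\rm span}\{e_i:2^{k-1}<i\le2^k\}$, with projection $P_k$ and dimension $d_k\ge2^{k-1}$. On $\cX_k$ we have $C_0\ge\sigma_{2^k}$.

Group the indices $k\le K$ according to the dyadic interval containing $\delta_k$, and let $\cK$ consist of the largest index of each group. By the last identity in \eqref{eq:ident}, this index carries at least a fraction $c_1:=2^{-1-1/\alpha}$ of the weight of its group. So $\sum_{k\in\cK}w_k\ge c_1$. Each dyadic interval contains at most one $\delta_k$ with $k\in\cK$, so the sums over $\cK$ below are bounded by geometric series.

Fix $s>1/\alpha$, with $s<2$ if $\alpha>\frac12$, and let $\kappa(r)=\min(r^{-1/(2\alpha)},r^{-s})$. Let the $t$-th call have point $z_t$, level $l_t$ and accuracy $\gamma_t=l_t^{-\alpha}$. Define the effective number of calls for block $k$ by
\[
n_k=\sum_t\kappa(\gamma_t/\delta_k).
\]
The function $r^{1/\alpha}\kappa(r)$ decays like a power at both $0$ and $\infty$. By \eqref{eq:ident},
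\[
\bar W\sum_{k\in\cK}w_k\frac{n_k}{2^k}
=\sum_tl_t\sum_{k\in\cK}\Big(\frac{\gamma_t}{\delta_k}\Big)^{1/\alpha}\kappa\Big(\frac{\gamma_t}{\delta_k}\Big)
\lesssim\sum_tl_t\le c\bar W .
\]
Let $\eta=\eta(\alpha)>0$ be a small constant to be fixed below. Take expectations and use Markov's inequality. For small $c$, and under any distribution of instances,
\begin{equation}\label{eq:starved}
\cK_0:=\{k\in\cK:\E n_k\le\eta d_k\}\qquad\text{satisfies}\qquad\sum_{k\in\cK_0}w_k\ge c_1/2 .
\end{equation}

\subsection{Deterministic algorithms ($\theta=1$)}

Run the algorithm on $\phi=0$ with exact answers. This fixes finitely many calls $(z_t,\gamma_t)$, $t\ge1$, and the numbers $n_k$. Add $z_0=0$ and $\gamma_0=0$. We construct a second function that is compatible with the same answers and has a large gradient at $0$.

\emph{Step 1: a vector in one block that is nearly orthogonal to all differences of calls.} Fix $k\in\cK_0$. For $j\ge0$ let $T_j=\{t\ge0:\gamma_t\le16^j\delta_k\}$. Since $\kappa$ is decreasing, $N_j:=|T_j|-1\le16^{js}n_k$.

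Imposing one constraint for each pair of calls would lose a logarithm. We thin out the pairs by the sampling idea of Thorup and Zwick \cite{TZ}. Let $\pi_0=1$ and $\pi_j=\exp(-4^j/4)$ for $j\ge1$. Declare $0$ a \emph{$j$-hub}, and every other element of $T_j$ a $j$-hub independently with probability $\pi_j$. For $j\ge1$ and $t\in T_j\setminus\{0\}$, list $T_j$ in order of distance from $z_t$, breaking ties in a fixed way. Draw a \emph{$j$-link} from $t$ to each element of the list up to and including the first $j$-hub. The expected number of $j$-links is at most $N_j/\pi_j$.

Let $H$ be the number of hubs other than $0$, over all $j$, and let $Y=2\sum_{j\ge1}\pi_j^2\,\#\{j\text{-links}\}$. For small $\eta$,
\[
\E(H+Y)\le3\sum_{j\ge0}N_j\pi_j\le3\eta d_k\sum_{j\ge0}16^{js}\pi_j\le d_k/2 .
\]
Fix hubs with $H+Y\le d_k/2$. The subspace $U$ of vectors in $\cX_k$ orthogonal to $z_h$ for all hubs $h$ has dimension $d'\ge d_k/2$. Let $A$ be the set of $\xi\in U$ such that
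\[
|\langle\xi,z_t-z_{t'}\rangle|\le2^j\|z_t-z_{t'}\|\qquad\text{for all $j\ge1$ and all $j$-links $(t,t')$.}
\]
Under the standard Gaussian measure on $U$, each of these slabs has probability at least $1-\pi_j^2\ge\exp(-2\pi_j^2)$. By (F4), $A$ has measure at least $e^{-Y}\ge e^{-d'}$. By (F1), the ball of radius $\sqrt{d'}/6$ has measure at most $3^{-d'}$, so it does not contain $A$. Since $A$ is convex and symmetric and $d'\ge2^{k-2}$, there is $\xi\in A$ with $\|\xi\|=2^{k/2}/12$.

The functional $\langle\xi,\cdot\rangle$ vanishes at the points indexed by $T_0$. For $j\ge1$ it is $2^{j+1}$-Lipschitz on those indexed by $T_j$. This is clear for linked pairs. If $t$ and $t'$ are not linked in either direction, then each of them is $0$ or is linked to a hub at distance at most $\|z_t-z_{t'}\|$. Hence both $|\langle\xi,z_t\rangle|$ and $|\langle\xi,z_{t'}\rangle|$ are at most $2^j\|z_t-z_{t'}\|$.

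Put $v_k=\sqrt{\delta_k}\,\xi$, so that $\|v_k\|=a_k/12$. For $\gamma=\max(\gamma_t,\gamma_{t'})$, taking the least $j$ with $\gamma\le16^j\delta_k$ gives
\begin{equation}\label{eq:lip}
|\langle v_k,z_t-z_{t'}\rangle|\le4(\gamma\delta_k)^{1/4}\,{\bf 1}_{\{\delta_k<\gamma\}}\,\|z_t-z_{t'}\| .
\end{equation}

\emph{Step 2: summing the blocks.} There is an absolute constant $C_3\ge1$ with $\sum_{k\in\cK,\,\delta_k<\gamma}4(\gamma\delta_k)^{1/4}\le C_3\sqrt\gamma$. Let $v=C_3^{-1}\sum_{k\in\cK_0}v_k$. By \eqref{eq:levels}, \eqref{eq:ident} and \eqref{eq:starved}, we have $\|v\|\le1$ and $\|Sv\|^2\gtrsim\eps$. By \eqref{eq:lip}, for all $t,t'\ge0$,
\begin{equation}\label{eq:compat}
|\langle v,z_t-z_{t'}\rangle|\le\sqrt{\gamma_t+\gamma_{t'}}\,\|z_t-z_{t'}\|\le\gamma_t+\gamma_{t'}+\tfrac14\|z_t-z_{t'}\|^2 .
\end{equation}

\emph{Step 3: cancelling the values at the calls.} Define
\begin{align*}
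f^-(x)&=\max_{t\ge0}\big(\langle v,z_t\rangle-\gamma_t-\tfrac12\|x-z_t\|^2\big),\\
f^+(x)&=\min_{t\ge0}\big(\langle v,z_t\rangle+\gamma_t+\tfrac12\|x-z_t\|^2\big).
\end{align*}
Since $\|x-z_t\|^2+\|x-z_{t'}\|^2\ge\frac12\|z_t-z_{t'}\|^2$, inequality \eqref{eq:compat} gives $f^-\le f^+$. We insert a smooth function between them, as in Ilmanen's lemma \cite{Ilm}, by the convex envelope argument of \cite{AGM}.

Let $h$ be the convex envelope of $f^++\frac12\|\cdot\|^2$. It lies above the convex function $f^-+\frac12\|\cdot\|^2$, and it is locally bounded, hence continuous. The function $f^++\frac12\|\cdot\|^2$ is $\|\cdot\|^2$ plus a concave function. Translating convex combinations by $\pm z$ therefore shows
\[
0\le h(x+z)+h(x-z)-2h(x)\le2\|z\|^2 .
\]
So $h$ has a $2$-Lipschitz gradient. The function $\psi=h-\frac12\|\cdot\|^2$ has a $3$-Lipschitz gradient and satisfies $f^-\le\psi\le f^+$. Thus $|\psi(z_t)-\langle v,z_t\rangle|\le\gamma_t$. The terms with $t=0$ give $|\psi(x)|\le\frac12\|x\|^2$, so $\nabla\psi(0)=0$.

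Set $\phi(x)=\chi(\|x\|)(\langle v,x\rangle-\psi(x))$. It satisfies the bounds of Appendix \ref{app:red}, as well as $\nabla\phi(0)=v$ and $|\phi(z_t)|\le\gamma_t$. The fixed maps $\phi_l=\phi\,{\bf 1}_{\{|\phi|>l^{-\alpha}\}}$ answer $0$ to every call. The algorithm therefore has the same output for $\phi$ as for the zero function.

For the zero function the minimizer is $0$. For $\phi$ it satisfies $\|u_*\|\ge\frac23\|\nabla J(0)\|=\frac23c_0\|Sv\|\gtrsim\sqrt\eps$. If $c$ is small, \eqref{eq:close} cannot hold for both. \qed

\subsection{Random instances for $\theta\in\{0,\frac12\}$}

For $k\in\cK$ let $v_k\sim\cN(0,I/d_k)$ on $\cX_k$ be independent, and put
\[
\phi=\sum_{k\in\cK}\phi_k,\qquad \phi_k(x)=a_k\langle v_k,x\rangle\,\chi(\|P_kx\|/a_k).
\]
Since $\PP(\|v_k\|>10)\le e^{-40d_k}$, the event $\Omega=\{\max_k\|v_k\|\le10\}$ has probability at least $0.99$. On $\Omega$ we have $|\phi_k|\le20a_k^2$, $\|\nabla\phi_k\|\lesssim a_k$ and $\|\nabla^2\phi_k\|\lesssim1$, with absolute constants. The blocks are orthogonal and $\sum a_k^2\le1$, so $\phi$ satisfies the bounds of Appendix \ref{app:red}.

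On $\Omega$ the minimizer is $u_*=-c_0S\sum_ka_kv_k$. Indeed $\|P_kSu_*\|<a_k$ for all $k\in\cK$, so $\phi$ is linear near $Su_*$ and $\nabla J(u_*)=0$. Define $\hat v_k\in\cX_k$ by $P_k\hat u=-c_0a_kS\hat v_k$. Then \eqref{eq:close} implies
\begin{equation}\label{eq:recover}
\sum_{k\in\cK}w_k\|\hat v_k-v_k\|^2\le4\lambda c/c_0^2 .
\end{equation}
Let $\rho=e^{-21}$. In each setting we construct a solver for which
\begin{equation}\label{eq:claim}
\PP(\|\hat v_k-v_k\|\le\rho)\le0.1\qquad\text{for all }k\in\cK_0 .
\end{equation}
This suffices. By Markov's inequality, with probability at least $0.8$ the blocks with error above $\rho$ carry at least half of the weight of $\cK_0$. The left side of \eqref{eq:recover} is then at least $\rho^2c_1/4$. For small $c$, the event that $\Omega$ holds and the algorithm fails thus has probability at least $0.79$. So the algorithm fails with probability above $1/3$ on some admissible instance.

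In what follows, \emph{seed} means the internal randomness of the algorithm.

\subsection{Smooth solvers ($\theta=0$) and proof of Theorem \ref{thm:SL}}\label{app:smooth}

Here $\delta_k=a_k^2$. Let $\phi_l$ be the sum of the $\phi_k$ with $\delta_k>l^{-\alpha}$. On $\Omega$ it has the same bounds as $\phi$, and $|\phi-\phi_l|\le20\sum_{k\in\cK,\,\delta_k\le l^{-\alpha}}\delta_k\lesssim l^{-\alpha}$.

Fix $k\in\cK_0$, and reveal the seed and all other blocks. Only calls with $\gamma_t<\delta_k$ involve $v_k$. Each of them reveals one linear functional of $v_k$, and there are at most $n_k$ of them. With probability at least $1-2\eta$ there are at most $d_k/2$. In that case the conditional law of $v_k$ is Gaussian with covariance $I/d_k$ on an affine subspace of dimension at least $d_k/2$. By (F1), the probability in \eqref{eq:claim} is at most $2\eta+3\rho$, which is below $0.1$ for small $\eta$.

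For Theorem \ref{thm:SL}, use this construction with a single block $k\le K$, of weight one, and $a_k^2=\eps/\sigma_{2^k}$. The same argument shows that the algorithm fails if it never makes more than $d_k/2$ calls with $\gamma_t<a_k^2$. For $k=0$ this forces its level to exceed $\eps^{-1/\alpha}$. For $k=K$ it forces its budget to allow more than $d_K/2\ge D(\eps)/8$ calls. Smooth solvers are special rough solvers, so the bound holds in all three settings. \qed

\subsection{Rough solvers and randomized algorithms ($\theta=\frac12$)}

Here $\delta_k=2^{-k/2}a_k^2$. For each $x$, $\phi_k(x)$ is a linear functional of $v_k$ of norm at most $2a_k^2$. Whenever the conditional law of $v_k$ has a log-concave density with respect to its prior law, (F2) gives
\begin{equation}\label{eq:mom}
\E|\phi_k(x)-\E\phi_k(x)|^\nu\le C_\nu(3\delta_k)^\nu,\qquad\nu\ge1,
\end{equation}
under that law. We construct solvers for which a call of accuracy $\gamma$ carries conditional mutual information $\lesssim\kappa(\gamma/\delta_k)$ about $v_k$. For $k\in\cK_0$ and small $\eta$, the chain rule then gives $I(v_k;\hat v_k)\le C\,\E n_k\le d_k$. By (F1) and (F3), the probability in \eqref{eq:claim} is at most $2/\log(1/(2\rho))\le0.1$, as required.

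\emph{A solver for every $\alpha>0$.} The solver produces an integer for each block at each call. Consider a call at $x$ with accuracy $\gamma$. For $k\in\cK$ put
\[
r=\gamma/\delta_k,\qquad \tau_k=\delta_k\min(r^2,r^{1/2})=\gamma\min(r,r^{-1/2}).
\]
Let $\bar\phi_k$ be the mean of $\phi_k(x)$ under the prior of $v_k$, restricted to the vectors consistent with the earlier integers of block $k$. Let $Z_k$ be the integer nearest to $Y_k=(\phi_k(x)-\bar\phi_k)/\tau_k$. The answer is $\sum_k(\bar\phi_k+\tau_kZ_k)$. It depends only on the instance and the calls, and its error is at most $\sum_k\tau_k\lesssim\gamma$.

Each integer confines $v_k$ to a slab. Given the seed and all earlier integers, the $v_k$ are therefore independent, and each has its prior law restricted to a convex set. So \eqref{eq:mom} applies, and the information about $v_k$ in the new integers equals the entropy of $Z_k$.

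Let $M=\E|Z_k|$ under this conditional law. The geometric distribution maximizes entropy for a given mean, so the entropy of $Z_k$ is at most
\[
\log(1+M)+M\log(1+1/M)+\min(M,1)\log2\ \lesssim\ \min\big(\sqrt M,\,1+\log(1+M)\big).
\]
We have $|Z_k|\le|2Y_k|^\nu$ for every $\nu\ge1$, so $M\le C_\nu(6\delta_k/\tau_k)^\nu$. For $r\le1$, the choice $\nu=1$ bounds the entropy by $C(1+\log(1/r))$. For $r\ge1$, the choice $\nu=\max(1,4s)$ bounds it by $Cr^{-s}$. Both bounds are $\lesssim\kappa(r)$.

\emph{Fixed maps for $\alpha>\frac12$.} Round $\gamma$ down to a power $\bar\gamma$ of two. Round $x$ to the first point $\bar x$ of a fixed dense sequence with $\|x-\bar x\|\le\bar\gamma$. Answer $\phi(\bar x)+\bar\gamma\zeta_{\bar x,\bar\gamma}$, where the countably many variables $\zeta_{\bar x,\bar\gamma}$ are independent with density $f(t)=\cos^2(\pi t/2)$ on $[-1,1]$. They are drawn once, as part of the instance. This defines fixed maps with error $\lesssim\gamma$ on $\Omega$.

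Condition on the seed, the other blocks and the earlier answers. Since $f$ is log-concave, \eqref{eq:mom} applies. A repeated pair $(\bar x,\bar\gamma)$ carries no information. A new pair carries $I(Y;Y+\zeta)$, where $Y$ is centred and $\E|Y|^\nu\le C_\nu(6/r)^\nu$, again with $r=\gamma/\delta_k$.

For $r\le1$, the Gaussian maximum entropy bound gives $I(Y;Y+\zeta)\lesssim1+\log(1/r)$. For $r\ge1$, we bound it by $\E\,{\rm KL}(f_Y\Vert g)$, where
\[
f_Y=f(\cdot-Y),\qquad g(t)=(1-r^{-2})f(t)+\tfrac12r^{-2}e^{-|t|}.
\]
Since $\sqrt f\in H^1(\R)$ and $\|f-g\|_{L^1}\le2r^{-2}$, we have $\|\sqrt{f_Y}-\sqrt g\|_{L^2}^2\lesssim Y^2+r^{-2}$. Also $f_Y/g\le2r^2e^{1+|Y|}$. The elementary inequality $t\log t-t+1\lesssim(1+\log^+t)(\sqrt t-1)^2$ now gives
\[
I(Y;Y+\zeta)\lesssim\E\big[(Y^2+r^{-2})(1+\log r+|Y|)\big]\lesssim r^{-2}(1+\log r)\lesssim\kappa(r),
\]
because $s<2$. This completes the proof of Theorem \ref{thm:ML}. \qed

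\section{Proof of Theorem \ref{thm:generic}}\label{app:generic}

We adapt the contact set argument behind the Alexandrov--Bakelman--Pucci estimate \cite{CC}. Put $A=2+4L^2/\lambda^2$ and $\nu=A\mu$. We may assume $\nu\le\frac12$, since otherwise the stated bound exceeds one. We may also assume $m\ge1$, since for $m=0$ the claim follows from \eqref{eq:tail}, which does not use Assumption \ref{ass:growth}.

Condition on $Qx_0$ and write $x_0=S\omega+Qx_0$, where $\omega\sim\cN(0,I_m)$. In the variable $z=\omega+p$, the function $V$ of Appendix \ref{app:upper} becomes
\[
V_\omega(z)=g(z)+\tfrac12|z-\omega|^2,\qquad g(z)=\min_q\Big(\ell(Qx_0+S(z+q))+\tfrac12\|q\|^2\Big).
\]
The function $g$ is continuous, takes values in $[0,L]$ and does not depend on $\omega$. Let $\mathcal G$ be the closed set of $\omega$ for which some $z_*$ satisfies $V_\omega(z)-V_\omega(z_*)\ge\frac\nu2|z-z_*|^2$ for all $z$.

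For $\xi\in\R^m$ let $Z(\xi)$ be the lexicographically first minimizer of $g(z)+\frac{1-\nu}2|z-\xi|^2$. Comparison with $z=\xi$ gives $|Z(\xi)-\xi|\le2\sqrt L$. Put $T(\xi)=(1-\nu)\xi+\nu Z(\xi)$. Up to a term independent of $z$,
\[
V_{T(\xi)}(z)=g(z)+\tfrac{1-\nu}2|z-\xi|^2+\tfrac\nu2|z-Z(\xi)|^2 .
\]
Hence $T(\R^m)\subseteq\mathcal G$.

Adding the optimality inequalities for $\xi$ and $\xi'$ gives $\langle Z(\xi)-Z(\xi'),\xi-\xi'\rangle\ge0$. So $|T(\xi)-T(\xi')|\ge(1-\nu)|\xi-\xi'|$, and $T^{-1}$ increases Lebesgue measure by a factor of at most $(1-\nu)^{-m}$. Let $\varphi$ be the standard Gaussian density. Using $|T(\xi)-\xi|\le2\nu\sqrt L$, we obtain
\begin{align*}
\PP(\omega\in\mathcal G)&\ge(1-\nu)^m\int\varphi(T(\xi))\,{\rm d}\xi
\ge(1-\nu)^m\int\varphi(\xi)\,e^{-2\nu\sqrt L|\xi|-2\nu^2L}\,{\rm d}\xi\\
&\ge1-\nu\big(m+2\sqrt{Lm}+2L\big)\ge1-\nu(\sqrt m+2\sqrt L)^2 .
\end{align*}

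Finally let $\omega\in\mathcal G$, $p_*=z_*-\omega$ and $u_*=p_*+q(p_*)$. By \eqref{eq:tail},
\[
J(p+q)-J(u_*)\ge\tfrac\nu2\big(|p-p_*|^2+\|q-q(p)\|^2\big).
\]
The map $\Psi_p(q)$ is $\frac14$-Lipschitz in $q$ and $\frac L\lambda$-Lipschitz in $p$, so $\|q(p)-q(p_*)\|\le\frac{4L}{3\lambda}|p-p_*|$. Therefore
\[
\|p+q-u_*\|^2\le A\big(|p-p_*|^2+\|q-q(p)\|^2\big),
\]
and Assumption \ref{ass:growth} holds with constant $\nu/A=\mu$. \qed

\end{document}
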